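\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Fractional filtering problems with a hidden clock: exact recovery under correlated noise and the associated Zakai equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-changed state process $X_t=Y_{T_t}$ is observed through $dZ_t=h(X_t)dT_t+dW_t$. The clock $T$ is hidden, and is a functional of a Brownian motion $B$ whose correlation with the noise $W$ is $\rho$. We ask when the observer can subtract $W$ exactly. Our main theorem states that $B_t+\int L^x_t\,\nu(dx)$, where $L$ is the local time of $B$, generates the filtration of $B$ for every finite signed measure $\nu$ whose closed support has Hausdorff dimension less than one. For local time clocks of Cantor-type measures, a finite-state chain $Y$, zero-free $h$ and constant $\rho$, we obtain a dichotomy. If $|\rho|=1$ the noise can be subtracted. If $|\rho|<1$ it cannot, and the filter solves a well-posed Zakai equation with measure coefficients. For the inverse $\beta$-stable clock, realized as a Bessel local time, with constant $h\ne0$ and constant $\rho$, the noise can be subtracted except when $\beta>1/2$, $\rho=0$ or $\beta=1/2$, $h=\sqrt2\rho$. For this clock we also give the sharp criterion when $\rho$ varies predictably in an interval.
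\end{abstract}

\section{Introduction}

A filtering problem consists of a state process $X_t$, which is not seen, and an observation process $Z_t$, which generates a filtration $\cZ_t$. One looks for the conditional law of $X_t$ given $\cZ_t$. In the classical setting $X$ is a Markov process and $dZ_t=h(X_t)dt+dW_t$, with a Brownian motion $W$. Kalman and Bucy \cite{KB} solved the linear case. Zakai \cite{Zakai} found a linear equation for the unnormalized conditional law in the nonlinear case, and noise correlated with the state is treated in \cite{FKK,Pardoux,Rozovskii}. Zakai's method depends on the law of $Z$ having a density with respect to Wiener measure.

Umarov, Daum and Nelson \cite{UDN} proposed to extend this theory to subdiffusive states $X_t=Y_{T_t}$, where $Y$ is a Markov process and the clock $T$ is the inverse of a $\beta$-stable subordinator. Their observation has drift $h(X_t)dT_t$ and noise $dW_{T_t}$. Its quadratic variation is $T_t$, so their observer knows the clock. The fractional derivative in their equation comes from an average over the law of $T_t$, which conditioning on such an observation does not produce, and we do not use that equation. Later work on fractional filtering includes a Gaussian time-fractional model \cite{DMOA} and time-changed Wright--Fisher signals observed at discrete times \cite{JS}.

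In this paper we keep the drift of \cite{UDN} and let the noise run in physical time:
\begin{equation}\label{obs}
Z_t=A_t+W_t,\qquad A_t=\int_0^t h(X_s)\,dT_s .
\end{equation}
The quadratic variation of $Z$ now carries no information, and the drift acts on a time set of Lebesgue measure zero. The noise may mask this singular drift, so that a Zakai equation exists. It may instead be \textit{removable}, by which we mean that $W$ is $\cZ_t$-adapted. We determine when it is removable for two families of clocks. Both are generated by a Brownian motion $B$, which may be correlated with $W$.

The first family consists of the functionals
\begin{equation}\label{Tnu}
T^\nu_t=\int_{\R}L^x_t\,\nu(dx),
\end{equation}
where $L^x_t$ is the local time of $B$. For a positive measure $\nu$ on a fractal set, these are the clocks of fractal comb models of subdiffusion \cite{SIK}. Our main result, Theorem \ref{T1}, contains the following statement.

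\medskip
\noindent\textit{If $\nu$ is a finite signed measure whose closed support has Hausdorff dimension less than one, then $B+T^\nu$ generates the same filtration as $B$.}
\medskip

The closest earlier work is that of \'Emery and Perkins \cite{EP} on the filtration of $B+cL^0$, which is the case of a single atom. We claim no novelty for that case, or for the general idea of recognizing from the path the times at which a singular drift acts. We know of no earlier result for singular measures without atoms. There the drift over a short time $v$ is $o(\sqrt v)$ in probability, so magnifying the path shows only Brownian motion.

In fact an arbitrarily small independent noise destroys the conclusion. Take $T=T^\mu$ with $\mu$ of Cantor type (condition (C1) below), a finite-state chain $Y$ with generator $Q$, a function $h$ without zeros and a constant correlation $\rho$. Theorem \ref{T2} shows that the noise is removable if and only if $|\rho|=1$. For $|\rho|<1$ the unnormalized conditional law of $(B_t,X_t)$ is the unique variational solution of
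\begin{equation}\label{zakai}
d\Phi_t=\Big(\tfrac12\,\partial_x^2\Phi_t+Q^{*}\mu\Phi_t\Big)dt+\big(h\mu\Phi_t-\rho\,\partial_x\Phi_t\big)dZ_t .
\end{equation}

The second family consists of the inverse stable clocks of \cite{UDN}, realized as local times of Bessel processes driven by $B$. Theorem \ref{T3} gives the sharp condition for the noise to be removable under every predictable correlation with values in a given interval. For $\beta>1/2$ any nonzero constant correlation is enough. For $\beta=1/2$ and constant $h$ and $\rho$, the only obstruction is Pitman's $2M-X$ theorem \cite{Pitman}.

The proof of the main theorem runs as follows. Starting from a short interval that contains $B_s$, we trap $B$ between two solutions of ordinary differential equations driven by the observation, both forward and backward in time. If the two solutions stay close in one time direction, they locate $B$ accurately enough to test for the drift. Otherwise they separate in both directions. For a Brownian observation, separation in both directions is so unlikely that it occurs for no starting interval in a fine grid. The estimates use the scale transformation and local time bounds of Le Gall \cite{LeGall} and the method of Yamada and Watanabe \cite{YW}. The use of both time directions was suggested by the forward and backward paths of coalescing flows \cite{TW,LJR}.

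\section{Filtering problems with a hidden clock}

\textit{2.1. Observations with a singular drift.}
Let $(\cF_t)$ be a filtration satisfying the usual conditions. Let $B$ and $W$ be real $\cF_t$-Brownian motions starting at zero, with $d\langle B,W\rangle_t=\rho_t\,dt$ and $\rho$ predictable. Let $Z=A+W$, where $A$ is continuous, adapted and of finite variation, $A_0=0$, and the closed support of $dA$ is a.s.\ Lebesgue-null. We write $(\cZ_t)$ for the usual augmentation of the filtration of $Z$.

An \textit{observable null set} is a $\cZ_t$-predictable subset of $\Omega\times(0,\infty)$ whose sections are a.s.\ Lebesgue-null. We use two constructions. For a continuous process $V$ and an integer $m\ge1$ put
\[
I_m[V](t)=\frac1m\int_0^{t-e^{-m}}(t-s)^{-1/2}\,dV_s,\qquad
\Sigma_0=\big\{(\omega,t): I_m[Z](t)\not\to0\big\}.
\]
The integral is defined by integration by parts, and is zero for $t\le e^{-m}$. If $V$ also has finite variation, put
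\begin{equation}\label{SigmaV}
\Sigma(V)=\bigcap_{m\ge1}\ \bigcup_{\substack{0\le a<b\\ a,b\in\mathbb{Q}}}\{V\text{ is not constant on }[a,b]\}\times(b,a+1/m).
\end{equation}
Each section of $\Sigma(V)$ is the closed support of $dV$ with at most countably many points removed, so it carries $|dV|$. The set $\Sigma(V)$ is $\cZ_t$-predictable if each event in \eqref{SigmaV} belongs to $\cZ_b$.

\begin{lemma}\label{Lnull}
\begin{enumerate}
\item[(a)] If $\Sigma$ is an observable null set, then $\int 1_\Sigma\,dA$ is $\cZ_t$-adapted. In particular, the noise is removable if $\Sigma$ carries $|dA|$.
\item[(b)] $\Sigma_0$ is an observable null set.
\item[(c)] Let $P(A\not\equiv0)>0$. If in some filtration $Z$ is a Brownian motion plus an absolutely continuous process, then the noise is not removable. This applies when the law of $Z$ on every interval $[0,t]$ is absolutely continuous with respect to Wiener measure.
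\end{enumerate}
\end{lemma}

\begin{proof}
The integral of a bounded $\cZ_t$-predictable process against $Z$ is obtained from elementary integrands by the monotone class theorem and dominated convergence in probability. It is therefore $\cZ_t$-adapted, and it is the same in every filtration in which $Z$ is a semimartingale. Since $\int1_\Sigma\,dW=0$, this proves (a).

For fixed $t$, the sequence $mI_m[W](t)$ is eventually a random walk with standard Gaussian steps, so $I_m[W](t)\to0$ a.s. Also $I_m[A](t)\to0$ off the support of $dA$. The processes $I_m[Z]$ are continuous and $\cZ_t$-adapted, so (b) follows from Fubini's theorem.

If $A$ were $\cZ_t$-adapted, $\Sigma(A)$ would be an observable null set and $\int1_{\Sigma(A)}dZ=A$. Computed in the filtration given in (c), this integral is zero, a contradiction. The last assertion follows from Girsanov's theorem.
\end{proof}

\medskip
\textit{2.2. Local time clocks and inverse stable clocks.}
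Standard facts on local times and Bessel processes can be found in \cite{RY}. We take $L^x_t$ jointly continuous; it is H\"older continuous of order $1/3$ in $x$. For a finite signed measure $\nu$ with closed support $K$, the process \eqref{Tnu} satisfies $|dT^\nu|\le dT^{|\nu|}$, $ET_t^{|\nu|}\le|\nu|(\R)\sqrt t$ and
\[
\int_0^t g(B_s)\,dT^\nu_s=\int g(x)L^x_t\,\nu(dx)
\]
for bounded Borel $g$. The support of $dT^\nu$ lies in $\{t:B_t\in K\}$, which is a.s.\ Lebesgue-null if $\dim_H K<1$.

For $0<\beta<1$, let $R\ge0$ be the Bessel process given by the strong solution of
\[
d(R_t^2)=2R_t\,dB_t+(2-2\beta)\,dt,\qquad R_0=0 .
\]
Its local time $T$ at zero is the inverse of a $\beta$-stable subordinator \cite{MO}. As in \cite{UDN}, we normalize the Laplace exponent to be $\lambda^\beta$. Then
\begin{equation}\label{q}
E[T_{s+t}-T_s\,|\,\cF_s]=\int_0^t q_v(R_s)\,dv,\qquad q_v(x)=\frac{v^{\beta-1}}{\Gamma(\beta)}e^{-x^2/(2v)} .
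\end{equation}
By It\^o's formula, $q_{t-s}(R_s)$ is a martingale for $s<t$, and
\begin{equation}\label{qmart}
d\,q_{t-s}(R_s)=-q_{t-s}(R_s)\frac{R_s}{t-s}\,dB_s .
\end{equation}
For $\beta=1/2$ one has $R=B+M$ and $T=\sqrt2\,M$, where $M_t=\max_{s\le t}(-B_s)$.

Put $r_\beta=ER_1>0$, so that $r_{1/2}=\sqrt{2/\pi}$. Put $\theta_\beta=\infty$, $\pi^{-1/2}$ or $0$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.

\begin{lemma}\label{Lerg}
The following hold almost surely as $m\to\infty$.
\begin{enumerate}
\item[(a)] For the inverse stable clock and $dT$-almost every $t$,
\[
I_m[T](t)\to\theta_\beta,\qquad \frac1m\int_0^{t-e^{-m}}(t-s)^{-3/2}R_s\,ds\to r_\beta .
\]
\item[(b)] For $dT^{|\nu|}$-almost every $t$, with $x=B_t$ and $T'=T^{|\nu|}-|\nu|(\{x\})L^x$,
\[
I_m[B](t)\to0,\qquad I_m[L^x](t)\to(2\pi)^{-1/2},\qquad I_m[T'](t)\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Under the measure $P(d\omega)\,dL^x_t$, the conditional law of $(B_s)_{s\le t}$ given $t$ is that of the bridge from $0$ to $x$. The same holds for $R$ and its local time at zero \cite{FPY}. On $[0,t/2]$ the reversed bridge has a law absolutely continuous with respect to that of the unconditioned process started at the endpoint. It therefore suffices to prove the corresponding limits for integrals over $v\in[e^{-m},1]$, with $R$ started at $0$ and $B$ started at $x$.

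By scaling, the integrals of
\[
v^{-3/2}R_v\,dv,\qquad v^{-\beta}dT_v,\qquad v^{-1/2}dB_v,\qquad v^{-1/2}dL^x_v,\qquad v^{-3/2}L^*_v\,dv
\]
over the intervals $[e^{-j-1},e^{-j}]$ form stationary integrable sequences. Here $L^*_v=\sup_yL^y_v$. By Birkhoff's theorem and Blumenthal's zero-one law, their averages converge to the means $r_\beta$, $1/\Gamma(\beta)$, $0$, $(2\pi)^{-1/2}$ and $EL_1^*$. Writing $v^{-1/2}=v^{\beta-1/2}v^{-\beta}$ gives the limit $\theta_\beta$.

Finally, $T'_v=o(L^*_v)$ as $v\to0$, because $|\nu|(\{y:0<|y-x|\le r\})\to0$ as $r\to0$. Hence
\[
\int_{e^{-m}}^1v^{-1/2}dT'_v\le T_1'+\frac12\int_{e^{-m}}^1v^{-3/2}T'_v\,dv=o(m). \qedhere
\]
\end{proof}

\medskip
\textit{2.3. Tracking equations for measures without atoms.}
In this subsection $\nu$ is a finite signed measure without atoms, so that
\[
w(r)=\sup_x|\nu|([x,x+r])\to0\qquad\text{as }r\to0 .
\]
Let $G$ and $\bar G$ be the distribution functions of $\nu$ and $|\nu|$. Let $G_n$ and $\bar G_n$ be their convolutions with a smooth probability density supported in $[-1/n,1/n]$. Put $f_n=G_n'$ and $\bar f_n=\bar G_n'$, so that $|f_n|\le\bar f_n$.

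Fix $t_0>0$. For a continuous path $z$ on $[0,t_0]$ with $z_0=0$, and for $y\in\R$ and $|\alpha|\le1$, let $U=U(y,\alpha)$ solve
\begin{equation}\label{track}
U_t=y+z_t-\int_0^t(f_n+\alpha\bar f_n)(U_s)\,ds .
\end{equation}
The coefficient is Lipschitz, so $U$ is a continuous nonanticipating function of $z$. For $0<\eps\le1$ put
\[
U^-=U(y,\eps),\qquad U^+=U(y+\eps,-\eps).
\]
By comparison for ordinary differential equations, $U^-\le U^+$.

For $|\lambda|\le2$ define
\[
u_{n,\lambda}(x)=\int_0^x\exp\big(2G_n(r)+2\lambda\bar G_n(r)\big)\,dr,
\]
and define $u_\lambda$ in the same way from $G$ and $\bar G$. Their derivatives lie between $1/C$ and $C$. Here and in the next two lemmas, $C$ depends only on $|\nu|(\R)$ and $t_0$. If $z$ is a continuous semimartingale with $\langle z\rangle_t=t$, It\^o's formula gives
\begin{equation}\label{scale}
du_{n,\lambda}(U_t)=u_{n,\lambda}'(U_t)\big(dz_t+(\lambda-\alpha)\bar f_n(U_t)\,dt\big).
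\end{equation}
In the next two lemmas $B$ may have any initial law, and $y$ may be any $\cF_0$-measurable variable.

\begin{lemma}\label{Lgap}
If $z=B-B_0$ or $z=B-B_0+T^\nu$, then
\begin{equation}\label{apriori}
E\int_0^{t_0}\bar f_n(U_t)\,dt\le C .
\end{equation}
If $z=B-B_0$, then for all $n$ and $\eta>0$,
\begin{equation}\label{doob}
P\Big(\sup_{t\le t_0}(U^+_t-U^-_t)>\eta\Big)\le C\eps/\eta .
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{scale} with $\lambda=\alpha$ gives $E|U_{t_0}-y|\le C$. The same formula with $\lambda=\alpha+1$ then gives \eqref{apriori}. If $z$ is a Brownian motion, \eqref{scale} shows that $u_{n,0}(U^+)-u_{n,0}(U^-)$ is a nonnegative submartingale. By \eqref{apriori} its terminal mean is at most $C\eps$, and Doob's inequality gives \eqref{doob}.
\end{proof}

\begin{lemma}\label{Lcomp}
Let $z=B-B_0+T^\nu$ and $y\le B_0\le y+\eps$. For fixed $\eps$ and every $\eta>0$,
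\[
\lim_{n\to\infty}P\big(U^-_t-\eta\le B_t\le U^+_t+\eta\ \text{ for all }t\le t_0\big)=1 .
\]
\end{lemma}

\begin{proof}
Write $u=u_{-\eps/2}$ and $u_n=u_{n,-\eps/2}$, and put
\[
\Delta=B-U^+,\qquad \Theta=u(B)-u_n(U^+),\qquad \gamma=u'(B)-u_n'(U^+).
\]
Since $\nu$ has no atoms, $u''=u'\cdot(2\nu-\eps|\nu|)$. The It\^o--Tanaka formula and \eqref{scale} give
\begin{equation}\label{Theta}
d\Theta=\gamma\,dB+\Big(\gamma\,dT^\nu-\frac\eps2u'(B)\,dT^{|\nu|}\Big)-\frac\eps2(u_n'\bar f_n)(U^+)\,dt .
\end{equation}
The $L^1$ norms of $G-G_n$ and $\bar G-\bar G_n$ are at most $C/n$, and their uniform norms are at most $w(1/n)$. Thus $\|u-u_n\|_\infty\le C/n$ and $\|u'-u_n'\|_\infty\le Cw(1/n)$. It follows that
\begin{gather}
\Theta_0\le C/n,\qquad |\Delta|\le C(|\Theta|+1/n),\qquad \Delta\le C(\max(\Theta,0)+1/n),\label{DT}\\
|\gamma|\le Cw(1/n)+C|\bar G_n(B)-\bar G_n(U^+)|\le Cw(1/n)+Cw(|\Delta|).\label{gam}
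\end{gather}
Hence there is $\eta_0>0$, depending on $\eps$ and $\nu$, such that for all large $n$ the finite variation part of \eqref{Theta} is nonpositive on $\{|\Theta|\le\eta_0\}$.

Fix $0<2\delta<\eta_1\le\eta_0$, and let $\tau$ be the first time at which $\Theta\ge\eta_1$. Let $\varphi$ be the $C^1$ function that vanishes on $(-\infty,\delta]$ and has $\varphi''=\delta^{-1}1_{[\delta,2\delta]}$. Then $0\le\varphi'\le1$ and $\varphi(x)\ge x-2\delta$. For large $n$, It\^o's formula gives
\[
(\eta_1-2\delta)P(\tau\le t_0)\le E\varphi(\Theta_{\tau\wedge t_0})
\le\frac1{2\delta}E\int_0^{t_0}1_{\{\delta\le\Theta_t\le2\delta\}}\gamma_t^2\,dt .
\]
On the event in the indicator, $|\Delta|\le C\delta$ for large $n$. By \eqref{gam}, on this event
\[
\gamma^2\le Cw(1/n)^2+Cw(C\delta)\,\delta\int_0^1\bar f_n(B-\xi\Delta)\,d\xi .
\]
By \eqref{track} and \eqref{apriori}, the expected total variation of $\Delta$ on $[0,t_0]$ is at most $C$. Apply It\^o's formula to a primitive of the bounded function $\bar G_n$ along $B-\xi\Delta$. This gives $E\int_0^{t_0}\bar f_n(B_t-\xi\Delta_t)\,dt\le C$. Therefore
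\[
\limsup_{n\to\infty}\,(\eta_1-2\delta)P(\tau\le t_0)\le Cw(C\delta).
\]
Letting $\delta\to0$ shows that $P(\tau\le t_0)\to0$. Since $\eta_1$ can be arbitrarily small, \eqref{DT} proves the upper bound for $B$. For the lower bound, repeat the argument with $\Theta=u_{n,\eps/2}(U^-)-u_{\eps/2}(B)$.
\end{proof}

\begin{lemma}\label{Ltest}
Suppose that the closed support $K$ of $\nu$ has $\dim_HK<1$. Let $J$ be a bounded open interval with $|\nu|(J)>0$. There are functions $g_k\in C_c^\infty(J)$, indexed by an infinite set of positive integers, with
\[
\|g_k\|_{L^2}\le C,\qquad\|g_k'\|_\infty\le C2^{3k/2},\qquad
k^{-2}\int g_k\,\ell\,d\nu\to\infty .
\]
Here $C$ does not depend on $k$, and the limit holds for every $1/3$-H\"older function $\ell$ with $\inf_J\ell>0$.
\end{lemma}

\begin{proof}
Choose $\kappa\in(\dim_HK,1)$ and $\psi\in C_c^\infty(J)$ with $|\psi|\le1$ and $\int\psi\,d\nu\ne0$. Given $m$, cover $K\cap\bar J$ by finitely many open intervals $I$, with lengths in $\{2^{-k}:k\ge m\}$, such that $\sum|I|^\kappa\le1$. Let $V_k$ be the union of the intervals of length $2^{-k}$. There are at most $2^{\kappa k}$ of them.

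Take smooth functions $0\le\psi_k\le1$ that equal one on $V_k$, vanish outside its $2^{-k}$-neighborhood, and satisfy $|\psi_k'|\le C2^k$. The functions $\chi_k=\psi_k\prod_{m\le j<k}(1-\psi_j)$ sum to one on $K\cap\bar J$, and
\[
\|\chi_k\|_{L^2}^2\le3\cdot2^{-(1-\kappa)k},\qquad|\chi_k'|\le C2^k .
\]
If $m$ is large, then $\sum_{k\ge m}k^{-2}<|\int\psi\,d\nu|$. So some $k\ge m$ satisfies $|\int\psi\chi_k\,d\nu|\ge k^{-2}$.

For this $k$, take a smooth nonnegative partition of unity $(\pi_j)$ whose supports have length $2^{1-k}$, with $\sum_j|\pi_j'|\le C2^k$. Let $\iota_j$ be the sign of $\int\psi\chi_k\pi_j\,d\nu$, and put
\[
g_k=2^{(1-\kappa)k/2}\,\psi\chi_k\sum_j\iota_j\pi_j .
\]
The two norm bounds are immediate. On the support of each $\psi\pi_j$, replace $\ell$ by one of its values there. This gives
\[
\int g_k\,\ell\,d\nu\ge2^{(1-\kappa)k/2}\Big(k^{-2}\inf_J\ell-C_\ell\,2^{-k/3}\Big).
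\]
Letting $m\to\infty$ produces infinitely many such $k$.
\end{proof}

The next lemma is the main step. It shows that the observation is singular with respect to Wiener measure on every interval where the drift acts, even though the position of $B$ is not given.

\begin{lemma}\label{Lsing}
Let $\nu$ and $J$ be as in Lemma \ref{Ltest}, let $B_0=0$, and let $0<s_0<s<s_1$. For a path $z$ put
\[
\vartheta z=\big((z_{s+v}-z_s)_{v\le s_1-s},\ (z_{s-v}-z_s)_{v\le s-s_0}\big).
\]
There is a Borel set $N$ of pairs of paths such that $P(\vartheta B\in N)=0$, while $\vartheta(B+T^\nu)\in N$ almost surely on the event
\[
\Omega_J=\Big\{\inf_{x\in J}(L^x_{s_1}-L^x_s)>0,\ \ \inf_{x\in J}(L^x_s-L^x_{s_0})>0\Big\}.
\]
\end{lemma}

\begin{proof}
For $k$ in the index set of Lemma \ref{Ltest}, put $\eta=4^{-k}$ and $\eps=\eta^3$. The smoothing index $n=n_k$ will be chosen below. Given a path $z$ on $[0,t_0]$, call a point $y$ \textit{wide} if $\sup_{t\le t_0}(U_t^+-U_t^-)>\eta$. Call it \textit{informative} if
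\begin{equation}\label{inform}
\int_0^{t_0}g_k(U_t^+)\,dz_t-\frac12\int_0^{t_0}g_k(U_t^+)^2\,dt>k^2 .
\end{equation}
The first integral is defined for every continuous $z$ as
\[
\int_{U_0^+}^{U^+_{t_0}}g_k(x)\,dx+\int_0^{t_0}\Big(g_k\,(f_n-\eps\bar f_n)-\frac12g_k'\Big)(U_t^+)\,dt .
\]
It agrees with the It\^o integral whenever $z$ is a continuous semimartingale with $\langle z\rangle_t=t$.

For the first path of a pair, use these definitions with $t_0=s_1-s$. For the second, use $t_0=s-s_0$ and replace $(\nu,g_k)$ by $(-\nu,-g_k)$. Let $N_k$ be the set of pairs for which some $y\in\eps\mathbb{Z}\cap[-k,k]$ is wide for both paths or informative for at least one. Put $N=\limsup_kN_k$.

\smallskip
\textit{Brownian observations.} The two paths in $\vartheta B$ are independent Brownian motions. By \eqref{doob}, a given $y$ is wide for both with probability at most $C\eps^2/\eta^2$. The exponential of the left side of \eqref{inform} has mean one. Hence, whatever the value of $n_k$,
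\[
P(\vartheta B\in N_k)\le\frac{3k}{\eps}\Big(\frac{C\eps^2}{\eta^2}+2e^{-k^2}\Big)
=3Ck\,4^{-k}+6k\,64^ke^{-k^2}.
\]
This is summable, so $P(\vartheta B\in N)=0$.

\smallskip
\textit{Observations with drift.} Let $\tilde B$ be a Brownian motion on $[0,t_0]$ whose initial law is that of $B_s$. Denote its local times by $\tilde L$ and its functionals \eqref{Tnu} by $\tilde T^\nu$. Put $z=\tilde B-\tilde B_0+\tilde T^\nu$ and $y_k=\eps\lfloor\tilde B_0/\eps\rfloor$. Choose $n_k$ so large that the event in Lemma \ref{Lcomp} has probability at least $1-1/k$, for both choices of $(t_0,\pm\nu)$. We claim that
\begin{equation}\label{claim}
P\Big(\inf_{x\in J}\tilde L^x_{t_0}>0,\ \ y_k\text{ is neither wide nor informative}\Big)\to0 .
\end{equation}

Let $\Omega_k$ be the event that the bounds of Lemma \ref{Lcomp} hold and $y_k$ is not wide. On $\Omega_k$ we have $|U^+-\tilde B|\le2\eta$, and so $|g_k(U^+)-g_k(\tilde B)|\le C2^{-k/2}$. By the occupation formula, on $\Omega_k$,
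\[
\int_0^{t_0}g_k(U_t^+)^2\,dt\le\Xi:=C\Big(1+\sup_x\tilde L^x_{t_0}\Big).
\]
Stopping the martingale $\int g_k(U^+)\,d\tilde B$ when its bracket exceeds $k$ gives
\[
P\Big(\Omega_k,\ \Big|\int_0^{t_0}g_k(U^+)\,d\tilde B\Big|>k\Big)\le P(\Xi>k)+\frac1k\to0 .
\]
On the rest of $\Omega_k$, the left side of \eqref{inform} is at least
\[
\int g_k(x)\tilde L^x_{t_0}\,\nu(dx)-C\tilde T^{|\nu|}_{t_0}-k-\Xi .
\]
If $\inf_J\tilde L_{t_0}>0$, this exceeds $k^2$ for all large $k$ by Lemma \ref{Ltest}. This proves \eqref{claim}, and the same proof applies to $(-\nu,-g_k)$.

The first path in $\vartheta(B+T^\nu)$ has the form just considered, with $\tilde B_v=B_{s+v}$. The second has this form with $\tilde B_v=B_{s-v}$ and with $-\nu$ in place of $\nu$. The reversed process is a Brownian bridge stopped before its terminal time, since $s_0>0$. Its law is therefore absolutely continuous with respect to that of a Brownian motion with the same initial law. The events in \eqref{claim} are determined by the path of $\tilde B$, so \eqref{claim} holds in both directions.

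The point $y_k$ is the same for the two directions, and it lies in $[-k,k]$ for large $k$. If it is wide or informative in each direction, the pair belongs to $N_k$. Thus $P(\Omega_J,\ \vartheta(B+T^\nu)\notin N_k)\to0$. Consequently, a.s.\ on $\Omega_J$, the pair belongs to infinitely many $N_k$.
\end{proof}

\section{Fractional filtering with correlated noise. Main results}

We begin with full correlation, $W=B$. The measure may now have atoms.

\begin{theorem}\label{T1}
Let $\nu$ be a finite signed measure on $\R$ whose closed support has Hausdorff dimension less than one. Let $c_t$ be an $\cF_t$-adapted c\`adl\`ag process with values in a finite subset of $\R\setminus\{0\}$, and let
\[
Z_t=B_t+\int_0^tc_s\,dT^\nu_s .
\]
Then $B$ is $\cZ_t$-adapted. In particular, $B+T^\nu$ and $B$ generate the same augmented filtration.
\end{theorem}

\begin{proof}
Write $\nu=\nu_a+\nu_c$, where $\nu_a$ is purely atomic and $\nu_c$ has no atoms. The process $c$ has finitely many jumps on bounded intervals and is constant between them. By Lemma \ref{Lerg}(b),
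\[
I_m[Z](t)\to(2\pi)^{-1/2}\,c_t\,\nu(\{B_t\})\qquad\text{for }dT^{|\nu|}\text{-a.e. }t .
\]
Hence $\int1_{\Sigma_0}\,c\,dT^\nu=\int c\,dT^{\nu_a}$. By Lemma \ref{Lnull} this process is $\cZ_t$-adapted, and so is
\[
Z'=B+\int c\,dT^{\nu_c}.
\]

Fix rationals $0\le a<b$. Consider all rationals $a<s_0<s<s_1<b$, all bounded open intervals $J$ with rational endpoints and $|\nu_c|(J)>0$, and all possible values $c$ of the gain. For each of these countably many choices, Lemma \ref{Lsing} applied to $c\nu_c$ gives a map $\vartheta$ and a set $N$. Let $E_{a,b}\in\cZ_b$ be the event that $\vartheta Z'\in N$ for at least one choice. We show that
\begin{equation}\label{Eab}
E_{a,b}=\{T^{\nu_c}\text{ is not constant on }[a,b]\}\qquad\text{a.s.}
\end{equation}

If $T^{\nu_c}$ is constant on $[a,b]$, then $\vartheta Z'=\vartheta B$ for every choice, and a.s.\ $E_{a,b}$ does not occur.

Otherwise $T^{\nu_c}$ is nonconstant on an open subinterval on which the gain has a constant value $c$. On this subinterval $L^x$ increases for some $x$ in the support of $\nu_c$. By joint continuity of local time, there are rationals $s_0<s<s_1$ in the subinterval and an interval $J\ni x$ as above for which $\Omega_J$ occurs. For this choice $\vartheta Z'=\vartheta(B+T^{c\nu_c})$, which a.s.\ lies in $N$. This proves \eqref{Eab}.

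By \eqref{Eab}, $\Sigma(T^{\nu_c})$ is an observable null set. Its union with $\Sigma_0$ carries the whole drift, and Lemma \ref{Lnull}(a) completes the proof.
\end{proof}

We now turn to the filtering problem \eqref{obs} with $T=T^\mu$ and $X_t=Y_{T_t}$, under the following conditions:
\begin{enumerate}
\item[(C1)] $\mu$ is a finite positive measure, its closed support contains $0$ and has Hausdorff dimension less than one, and $\mu([x,x+r])\le Cr^d$ for some $d\in(0,1)$ and all $x\in\R$, $r>0$;
\item[(C2)] $Y$ is a Markov chain on a finite set $\mathsf S$, independent of $(B,W)$, with generator $Q$ and initial law $p$, and $h:\mathsf S\to\R\setminus\{0\}$;
\item[(C3)] the correlation $\rho$ is a constant.
\end{enumerate}
We may include the whole path of $Y$ in $\cF_0$. Let $H^r$ be the Sobolev space of order $r$ of $\R^{\mathsf S}$-valued distributions on $\R$, with norm $\|\cdot\|_r$. Put $\sigma=-\frac12-\frac d4$. The proof below shows that multiplication by $\mu$ extends from smooth functions to a bounded map $H^{\sigma+1}\to H^\sigma$, which gives a meaning to \eqref{zakai}. We write $E_0$ for expectation when $Z$ is the coordinate process under Wiener measure.

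\begin{theorem}\label{T2}
Suppose that (C1)--(C3) hold.
\begin{enumerate}
\item[(a)] If $|\rho|=1$, the noise is removable, and $T_t$ and $h(X_t)$ are $\cZ_t$-measurable for every $t>0$. If $h$ is also one-to-one, the filter recovers $X_t$ without error.
\item[(b)] If $|\rho|<1$, the noise is not removable. Under Wiener measure, equation \eqref{zakai} with $\Phi_0=p\,\delta_0$ has a unique adapted solution, continuous in $H^\sigma$, such that for every $t$
\begin{equation}\label{energy}
E_0\sup_{s\le t}\|\Phi_s\|_\sigma^2+E_0\int_0^t\|\Phi_s\|_{\sigma+1}^2\,ds<\infty .
\end{equation}
For each $t$, $\Phi_t$ is a.s.\ a finite nonnegative measure on $\R\times\mathsf S$. Its mass $\Phi_t(1)$ is the density of the law of $(Z_s)_{s\le t}$ with respect to Wiener measure, and for bounded Borel $\varphi$
\[
E[\varphi(B_t,X_t)\,|\,\cZ_t]=\Phi_t(\varphi)/\Phi_t(1).
\]
\end{enumerate}
\end{theorem}

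\begin{proof}
(a) Here $W=\rho B$. Theorem \ref{T1}, applied to $\rho Z$ with $c_t=\rho h(X_t)$, shows that $B$ is $\cZ_t$-adapted. Hence so are $T$ and $A_t=\int_0^{T_t}h(Y_\tau)\,d\tau$. They determine $h(Y_\tau)$ for $\tau<T_t$. Since $0$ lies in the support of $\mu$, we have $T_t>0$ a.s. By independence, $Y$ a.s.\ does not jump at $T_t$. So $h(X_t)$ is determined as well.

\smallskip
(b) \textit{Existence and uniqueness.} Put $a=\frac12-\frac d3$, so that $\sigma<-a<a<\sigma+1$. The convolution kernel of $(1-\partial_x^2)^{-a}$ is nonnegative and at most $C|x|^{-2d/3}$. By (C1) and Schur's test,
\[
\|\psi\mu\|_{-a}^2\le C\sup_x\int|x-y|^{-2d/3}\mu(dy)\ \|\psi\|^2_{L^2(\mu)}\le C\|\psi\|^2_{L^2(\mu)} .
\]
By duality, restriction extends to a bounded map $H^a\to L^2(\mu)$. Composing the two maps and interpolating gives, for every $\delta>0$,
\begin{equation}\label{mult}
\|\mu\phi\|_\sigma\le C\|\phi\|_a\le\delta\|\phi\|_{\sigma+1}+C_\delta\|\phi\|_\sigma .
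\end{equation}
Since $\rho^2<1$, there is $c>0$ such that
\[
2\big\langle\tfrac12\phi''+Q^*\mu\phi,\phi\big\rangle_\sigma+\|h\mu\phi-\rho\phi'\|_\sigma^2
\le-c\|\phi\|^2_{\sigma+1}+C\|\phi\|_\sigma^2 .
\]
This is the coercivity condition in the triple $H^{\sigma+1}\subset H^\sigma\subset H^{\sigma-1}$.

We apply the variational theorem for linear stochastic evolution equations (\cite{Pardoux}; \cite[Chapter 3]{Rozovskii}). Under coercivity it gives a unique solution satisfying \eqref{energy}. It also allows free terms in the drift and in the noise coefficient. It bounds the left side of \eqref{energy} by a constant times the sum of $\|\Phi_0\|_\sigma^2$ and the squared norms of these terms in $L^2(\Omega\times[0,t];H^{\sigma-1})$ and $L^2(\Omega\times[0,t];H^\sigma)$, respectively.

\smallskip
\textit{Approximation.} Let $\mu_n=f_n\,dx$ be the mollification of $\mu$ as in 2.3, and let $\Phi^n$ solve \eqref{zakai} with $\mu_n$ in place of $\mu$. The measures $\mu_n$ have the same mass and growth bound as $\mu$, so \eqref{mult} holds uniformly in $n$. For $\phi\in C_c^\infty$, the Fourier transform of $(\mu_n-\mu)\phi$ tends to zero boundedly. Since $\sigma<-1/2$, this gives $\|(\mu_n-\mu)\phi\|_\sigma\to0$. By density the same holds for every $\phi\in H^a$.

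The difference $\Phi^n-\Phi$ solves the equation with $\mu_n$, with zero initial value and free terms $Q^*(\mu_n-\mu)\Phi$ and $h(\mu_n-\mu)\Phi$. By dominated convergence and the bound just quoted, $E_0\|\Phi^n_t-\Phi_t\|_\sigma^2\to0$.

\smallskip
\textit{Identification.} Define $T^n$, $X^n$ and $Z^n$ with $\mu_n$ in place of $\mu$. Then $(B,X^n)$ is a Markov process with generator $\frac12\partial_x^2+f_nQ$, and $dZ^n=h(X^n)f_n(B)\,dt+dW$. This is a classical filtering problem with correlated noise and a bounded observation function. Its unnormalized conditional law has a mass with locally bounded second moment, and solves \eqref{zakai} with $\mu_n$ against test functions \cite[Chapter 3]{BC}.

The $H^\sigma$ norm of a positive measure is at most a constant times its mass. So this conditional law is a variational solution in the triple $H^\sigma\subset H^{\sigma-1}\subset H^{\sigma-2}$. Multiplication by $f_n$ is bounded on every $H^r$, so coercivity and uniqueness hold in this triple too. The conditional law therefore equals $\Phi^n$. Thus, for $\varphi\in C_c^\infty$ and every bounded continuous functional $F$ on $C[0,t]$,
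\[
E\big[\varphi(B_t,X^n_t)F(Z^n)\big]=E_0\big[\Phi^n_t(\varphi)F(Z)\big].
\]
By continuity of local time, $T^n\to T$ and $Z^n\to Z$ uniformly on $[0,t]$ a.s. Also $X^n_t\to X_t$ a.s., since $Y$ does not jump at $T_t$. In the limit,
\[
E\big[\varphi(B_t,X_t)F(Z)\big]=E_0\big[\Phi_t(\varphi)F(Z)\big].
\]
It follows that $\Phi_t$ is a.s.\ a nonnegative distribution, hence a measure. The identity then extends to bounded Borel $\varphi$ and $F$, which gives the stated density and conditional expectation. By Lemma \ref{Lnull}(c) the noise is not removable.
\end{proof}

\begin{remark}
We do not know whether Theorem \ref{T1} holds without the assumption on the support, for example for a singular measure without atoms whose support is an interval. The proof also uses that the gain is piecewise constant. It does not cover a gain that varies like a diffusion.
\end{remark}

Next we consider \eqref{obs} with the inverse stable clock. The state and the correlation can now be much more general:
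\begin{enumerate}
\item[(C1)$'$] $T$ is the inverse $\beta$-stable clock of 2.2, with $0<\beta<1$;
\item[(C2)$'$] the process $h(X_t)$ is $\cF_t$-adapted and c\`adl\`ag;
\item[(C3)$'$] $\rho_t$ is predictable, with values in an interval $[\rho_-,\rho_+]\subset[-1,1]$.
\end{enumerate}
Condition (C2)$'$ covers continuous $h$ and the states driven by time-changed Brownian motion or time-changed L\'evy processes in \cite{UDN}.

\begin{theorem}\label{T3}
Suppose that (C1)$'$--(C3)$'$ hold. The noise is removable in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta<1/2$;
\item[(b)] $\beta=1/2$ and $h$ takes no value in $[\sqrt2\rho_-,\sqrt2\rho_+]$;
\item[(c)] $\beta>1/2$ and $0\notin[\rho_-,\rho_+]$.
\end{enumerate}
Conversely, let $h$ be a nonzero constant, and suppose that none of (a)--(c) holds. Then the noise is not removable for one of the constant correlations in $[\rho_-,\rho_+]$, namely $\rho=h/\sqrt2$ if $\beta=1/2$, and $\rho=0$ if $\beta>1/2$.
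\end{theorem}

\begin{proof}
Let $\eps=e^{-m}$. For every nonnegative predictable $\Psi$,
\begin{equation}\label{delay}
E\int_\eps^\infty\Psi_{t-\eps}\,dT_t=\int_\eps^\infty E\big[\Psi_{t-\eps}\,q_\eps(R_{t-\eps})\big]\,dt .
\end{equation}
For $\Psi=1_F1_{(a,b]}$ with $F\in\cF_a$, this follows from \eqref{q} and the martingale property in \eqref{qmart}. The general case follows by the monotone class theorem.

For $t>\eps$ put
\[
D_m(t)=\int_0^{t-\eps}(t-s)^{-1/2}\Big(dW_s+\frac{\rho_sR_s}{t-s}\,ds\Big).
\]
This is continuous in $t$ and $\cF_{t-\eps}$-measurable. Consider the probability with density $q_\eps(R_{t-\eps})/q_t(0)$. By \eqref{qmart} and Girsanov's theorem, the integrator in parentheses is a Brownian motion on $[0,t-\eps]$ under this probability. So \eqref{delay} gives
\[
E\int_\eps^{t_0}D_m(t)^2\,dT_t=\int_\eps^{t_0}q_t(0)\log(t/\eps)\,dt=O(m).
\]
Summing over $m=j^2$ shows that, along the squares, $D_m(t)/m\to0$ for $dT$-a.e.\ $t$, almost surely. Now
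\[
I_m[Z](t)=\frac{D_m(t)}m-\frac1m\int_0^{t-\eps}\frac{\rho_sR_s}{(t-s)^{3/2}}\,ds+I_m[A](t).
\]
For $|dA|$-a.e.\ $t$, the process $h(X)$ is continuous and nonzero at $t$. By Lemma \ref{Lerg}(a), $I_m[A](t)\to\theta_\beta h(X_t)$, and the limit points of $I_m[Z](t)$ along the squares lie in
\[
\theta_\beta h(X_t)-r_\beta[\rho_-,\rho_+].
\]
In case (a) they are infinite. In cases (b) and (c) this interval does not contain zero; for (b), recall that $r_{1/2}/\theta_{1/2}=\sqrt2$. Hence $\Sigma_0$ carries $|dA|$, and the noise is removable by Lemma \ref{Lnull}.

\smallskip
For the converse, first let $\beta=1/2$ and $h=\sqrt2\rho$. Since $T=\sqrt2M$,
\[
Z=\rho(B+2M)+(W-\rho B).
\]
The process $W-\rho B$ is independent of $B$, and is a Brownian motion with variance parameter $1-\rho^2$. By Pitman's theorem \cite{Pitman}, $B+2M$ is a three-dimensional Bessel process. In its own filtration it is therefore a Brownian motion plus an absolutely continuous process. The same is then true of $Z$ in the filtration generated by the two summands, and Lemma \ref{Lnull}(c) applies.

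Finally let $\beta>1/2$ and $\rho=0$, so that $T$ and $W$ are independent. This case is a continuous form of the second moment argument of Harris and Keane \cite{HK}, and the density below is the partition function of the continuum pinning model \cite{CSZ}. We include the argument for completeness. On Wiener space put
\[
\Lambda=1+\sum_{n\ge1}h^n\int_{0=t_0<t_1<\dots<t_n<t}\ \prod_{i=1}^nq_{t_i-t_{i-1}}(0)\,dZ_{t_1}\cdots dZ_{t_n}.
\]
By Dirichlet's integral, the squared $L^2$ norm of the $n$th term is $C^n/\Gamma(1+n(2\beta-1))$, where $C$ depends on $h$, $\beta$ and $t$. So the series converges in $L^2$. For a real step function $g$ on $[0,t]$, the moment formula obtained by iterating \eqref{q} gives
\[
E_0\big[\Lambda e^{i\int g\,dZ}\big]=e^{-\frac12\int g^2ds}\,Ee^{ih\int g\,dT}=Ee^{i\int g\,d(W+hT)} .
\]
Thus $\Lambda$ is the density of the law of $W+hT$ on $[0,t]$, and Lemma \ref{Lnull}(c) applies again.
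\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] For $\beta=1/2$ and a constant $h\ne0$, the noise is removable under every predictable correlation if and only if $|h|>\sqrt2$.
\item[(2)] Suppose that the noise is removable in Theorem \ref{T3} and that $h$ has no zeros. Then the support of $dA$ is the zero set of $R$. The clock $T_t$ is the limit, as $v\to0$, of $\Gamma(1-\beta)v^\beta$ times the number of gaps of this set in $[0,t]$ longer than $v$. For $X=Y_T$ with $h(Y)$ c\`adl\`ag, the observer therefore knows $T_t$ and the path of $h(Y)$ on $[0,T_t)$ exactly.
\item[(3)] The middle-thirds Cantor measure satisfies (C1) with $d=\log2/\log3$. Its clock has $ET_t\asymp t^\beta$ for small $t$, where $\beta=(1+d)/2$. Under (C2) and a constant correlation with $0<|\rho|<1$, the noise is not removable for this clock, but it is removable for the inverse stable clock with the same $\beta$. The order of the subdiffusion alone therefore does not decide whether a Zakai equation exists.
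\end{itemize}
\end{remark}

\end{document}
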